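# A short proof that punitive pricing deters under-reporting in dynamic supply chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer that privately observes the market potential can lower its wholesale price by under-reporting. For linear demand and finitely many IID market states, Dhiman, Maurya, Kavitha and Sinha showed that a large enough surcharge, proportional to the average under-report, makes truthful reporting strictly better than every stationary under-reporting policy. We derive this theorem in full from two elementary inequalities, with no derivatives or case distinctions, and obtain an explicit threshold. For their second, demand-based policy, we prove convergence without the ODE method, correct the limiting revenue, and show that the claimed truth revelation fails. A modified policy deters all stationary misreporting by a manufacturer that prices slot by slot.

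## I. Introduction

In a supply chain (SC), the manufacturer is closer to the customers than its supplier, and knows more about the current demand. If the supplier adapts its price to the reported market potential, the manufacturer gains by describing the market as weak. The supplier cannot check a single report. It can, however, compare the average report with the known mean of the potential, and raise its price in proportion to the shortfall.

Dhiman, Maurya, Kavitha and Sinha proved that this policy elicits the truth from a *greedy* manufacturer, one that follows a stationary policy and never over-reports [1, Theorem 1]. Their proof, the only one we know, divides the reporting policies into three regions. It estimates the partial derivatives of the utility in one region and an auxiliary maximum in the other two.

The main purpose of this work is to replace that argument by a single estimate (Theorem 1). Under-reporting multiplies the utility by at most an exponential factor in the average shortfall. The surcharge divides it by another such factor, whose rate the supplier chooses.

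We also revisit [1, Theorem 2], which concerns a second policy and a *strategic* manufacturer that may misreport in both directions. Its assertions on the convergence of the demand estimates and on the truthful revenue are correct, and we prove them directly. Its general revenue formula and its truth-revelation assertion are false (Theorem 2 and the example after it). Theorem 3 recovers the intended conclusion for a different policy that uses the same observations.

The policies of [1] were inspired by work on wireless scheduling [2]. Other strands of literature obtain truthful reports through review strategies [3] or through penalties on inconsistent reports [4]. Weighing a Lipschitz gain against a linear penalty is the exact penalty idea of Eremin and Zangwill (see [5]). We use it in multiplicative form, because here the penalty sits inside a truncated square. No result from these works is used in our proofs.

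## II. Model Description

The model is that of [1].

**Demand and utilities:** At market potential $\phi$ and selling price $p$, the demand is $(\phi-\alpha p)^+$, where $\alpha\in(0,1]$ and $x^+:=\max\{x,0\}$. Let $q$ be the price of the raw material, and let $C_m$ and $C_s$ be the unit costs of the manufacturer and the supplier. Their utilities are
$$U_M=(\phi-\alpha p)^+(p-q-C_m),\qquad U_S=(\phi-\alpha p)^+(q-C_s).$$

**Prices for a fixed potential:** The supplier moves first. Completing the square shows that the price $P(\phi,q)$ below is a best response of the manufacturer. The supplier's reference price is its full-information Stackelberg price $q^*(\phi)$:
$$P(\phi,q)=\frac{\phi+\alpha(q+C_m)}{2\alpha},\qquad q^*(\phi)=\frac{\phi+\alpha(C_s-C_m)}{2\alpha}.$$

## III. Quasi Static Market Fluctuations

The potentials $\Phi_t$ in successive time slots are independent and identically distributed (IID). They take the values $\phi_1<\dots<\phi_L$, $L\ge2$, with positive probabilities $\sigma_1,\dots,\sigma_L$. As in [1], the following is assumed throughout.

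**A.** $\phi_1>c:=\alpha(C_s+C_m)$.

**Reporting policies:** A stationary policy is a stochastic matrix $\mathbf r=(r_{ij})$. When $\Phi_t=\phi_i$, the report $\widehat\Phi_t$ equals $\phi_j$ with probability $r_{ij}$, independently of the past. The identity matrix $\mathbf r^{id}$ is the truthful policy.

**Slot-wise utilities:** Define
$$h_i:=\frac{\phi_i-c}{4\sqrt\alpha}>0,\qquad h_{ij}:=2h_i-h_j,\qquad H:=h_{L1}=\max_{i,j}h_{ij}.$$
Suppose that the potential is $\phi_i$, the report is $\phi_j$, and the supplier quotes
$$Q=q^*(\phi_j)+2\lambda/\sqrt\alpha. \tag{1}$$
We call $\lambda$ the *penalty level*. With $P=P(\phi_i,Q)$, substitution gives
$$\phi_i-\alpha P=\alpha(P-Q-C_m)=\sqrt\alpha\,(h_{ij}-\lambda). \tag{2}$$
The manufacturer therefore earns $([h_{ij}-\lambda]^+)^2$ in that slot. With truthful reports and no penalty, its average utility is
$$U^*:=\sum_i\sigma_ih_i^2>0.$$

## IV. Misreporting and a Punitive Policy

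Let $\mathcal R_e$ be the set of greedy policies, those with $r_{ij}=0$ whenever $i<j$. For $\mathbf r\in\mathcal R_e$, the average shortfall of the reports is
$$f(\mathbf r):=E[\Phi_t-\widehat\Phi_t]=\sum_{i\ge j}\sigma_ir_{ij}(\phi_i-\phi_j).$$
All terms are non-negative, and $f(\mathbf r)>0$ unless $\mathbf r=\mathbf r^{id}$.

**Greedy punitive policy:** The supplier fixes $\pi\ge0$ and uses the level $\lambda=\pi f(\mathbf r)$. The manufacturer's utility in the long-run (limit) game is
$$\tilde U_M(\mathbf r,\pi)=\sum_{i\ge j}\sigma_ir_{ij}\big([h_{ij}-\pi f(\mathbf r)]^+\big)^2, \tag{3}$$
and $\tilde U_M(\mathbf r^{id},\pi)=U^*$. This is exactly the function in [1, Theorem 1]. (The surcharge printed in [1] is half of the one that yields (3). For the printed surcharge, the thresholds of this section should be doubled.)

Our main result is the following (the proof is in the Appendix).

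**Theorem 1.** *Assume **A** and let $\bar\pi:=H^2/(4\sqrt\alpha\,U^*)$. For all $\pi\ge0$ and $\mathbf r\in\mathcal R_e$,*
$$\tilde U_M(\mathbf r,\pi)\le U^*\exp\Big(-\frac{2(\pi-\bar\pi)f(\mathbf r)}{H}\Big). \tag{4}$$
*In particular, for every $\pi>\bar\pi$,*
$$\tilde U_M(\mathbf r,\pi)<\tilde U_M(\mathbf r^{id},\pi)\quad\text{for all }\mathbf r\in\mathcal R_e,\ \mathbf r\ne\mathbf r^{id}.$$

The last assertion is [1, Theorem 1], now with an explicit threshold. The threshold involves neither the number of states nor the gaps between neighbouring states. Inequality (4) also quantifies the loss from misreporting.

**Size of the threshold:** Let $r_{L1}=\varepsilon=1-r_{LL}$, and let all other rows be truthful. Then $f(\mathbf r)=4\sqrt\alpha\,\sigma_L(H-h_L)\varepsilon$, and as $\varepsilon\downarrow0$, (3) equals
$$U^*+\varepsilon\sigma_L(H-h_L)\Big(H+h_L-8\sqrt\alpha\,\pi\sum_i\sigma_ih_i\Big)+O(\varepsilon^2).$$
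Hence every valid threshold is at least
$$\pi_0:=\frac{H+h_L}{8\sqrt\alpha\sum_i\sigma_ih_i}.$$
Since $\bar\pi/\pi_0\to1$ as $h_L/h_1\to1$, the numerical constant in $\bar\pi$ cannot be improved.

## V. Numerical Illustration

The first market considered in [1] has $C_s=C_m=10$, $\alpha=0.5$, potentials $(40,60,80)$ and probabilities $(0.2,0.5,0.3)$. Here $U^*=362.5$ and $H^2=1512.5$, so that $\bar\pi\approx1.475$, while $\pi_0\approx0.612$. Thus, for the utility (3), every $\pi\ge1.48$ deters all greedy misreporting, and no $\pi\le0.61$ does.

## VI. Strategic Manufacturer and Convergence

This section is not needed for Theorem 1. We now allow any stationary policy $\mathbf r$, and the supplier computes the level $\lambda_t$ in (1) from its observations.

Write $\Phi_t=\phi_{I_t}$ and $\widehat\Phi_t=\phi_{J_t}$. As in [1], the manufacturer prices slot by slot, $P_t=P(\Phi_t,Q_t)$. By (2), the demand observed by the supplier is
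$$D_t=\sqrt\alpha\,[h_{I_tJ_t}-\lambda_t]^++\mathcal N_t.$$
The noise $\{\mathcal N_t\}$ is bounded, IID, of mean zero, and independent of the potentials and reports. The revenue rate of the manufacturer is
$$\bar U_M^\infty(\mathbf r,\pi):=\lim_{T\to\infty}\frac1T\sum_{t\le T}D_t(P_t-Q_t-C_m).$$

**Lemma 1.** *If $\lambda_t-\lambda^*_{J_t}\to0$ almost surely (a.s.) for some constants $\lambda_j^*$, then a.s.*
$$\bar U_M^\infty(\mathbf r,\pi)=\sum_{i,j}\sigma_ir_{ij}\big([h_{ij}-\lambda_j^*]^+\big)^2. \tag{5}$$

For example, if $f(\mathbf r)$ is replaced by its running estimate in the policy of Section IV, the revenue rate is (3). So Theorem 1 also holds for the dynamic system.

**The second policy of [1]:** Let $\bar D_{j,t}$ be the average demand over the slots $s\le t$ with $J_s=j$. It is given any fixed value before the first such slot. When $J_t=j$, the supplier quotes $q^*(\phi_j)+2\pi(\bar D_{j,t-1}-\sqrt\alpha h_j)$. Equivalently,
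$$\lambda_t=\ell_j(\bar D_{j,t-1}),\qquad \ell_j(d):=\pi\sqrt\alpha\,(d-\sqrt\alpha h_j). \tag{6}$$
Only the reports with $\rho_j:=\sum_i\sigma_ir_{ij}>0$ need to be considered.

**Theorem 2.** *Assume **A** and let the supplier use (6) with $\pi\ge0$.*

*(i) For every stationary $\mathbf r$ and every $j$ with $\rho_j>0$, $\bar D_{j,t}$ converges a.s. to the unique solution $d_j^*$ of*
$$d=g_j(d):=\frac{\sqrt\alpha}{\rho_j}\sum_i\sigma_ir_{ij}[h_{ij}-\ell_j(d)]^+. \tag{7}$$
*The revenue rate is (5) with $\lambda_j^*=\ell_j(d_j^*)$.*

*(ii) For every $\pi$, $\bar U_M^\infty(\mathbf r^{id},\pi)=U^*$.*

*(iii) If $\mathbf r$ always reports $\phi_L$, then $\liminf_{\pi\to\infty}\bar U_M^\infty(\mathbf r,\pi)\ge h_L^2>U^*$.*

Keeping the positive terms in (7) and solving for $d$ gives the expression for $d_j^*$ in [1, Theorem 2(i)]. Part (ii) is [1, Theorem 2(ii)]. However, [1, Theorem 2(iii)] asserts that each $\mathbf r\ne\mathbf r^{id}$ earns less than $U^*$ for all large $\pi$. Part (iii) shows that this fails in every market of Section III.

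The revenue rate is stated in [1] as
$$\sum_{i,j}\sigma_ir_{ij}\,d_j^*\sqrt\alpha\,(h_{ij}-\lambda_j^*). \tag{8}$$
Besides omitting a factor $1/\alpha$, this uses the mean demand given the report alone. The mean given both the report and the potential is required. The next example shows that (8) differs from (5), and that truth revelation fails under either formula.

**Example:** Let $\alpha=C_s=C_m=1$, with potentials $(10,22)$ and probabilities $(2/3,1/3)$. Then $(h_1,h_2)=(2,5)$ and $U^*=11$. In both cases below, the values of $h_{ij}-\ell_j(d)$ for $i=1,2$ are $d-2>0$ and $d+4$. Hence $d$ solves (7), the true revenue rate (5) is $d^2+8$, and (8) equals $d^2$.

- Always reporting $\phi_1$ gives $d=(4+2\pi)/(1+\pi)>2$. So even a greedy manufacturer earns more than $12$, for every $\pi\ge0$.
- Always reporting $\phi_2$ gives, for $\pi\ge2$, $d=(1+5\pi)/(1+\pi)\ge11/3$. So (8) also exceeds $U^*$.

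**A modified policy:** The appendix of [1] uses the identity $h_i^2-h_jh_{ij}=(h_i-h_j)^2$, which also underlies quadratic scoring rules. We build it into the price. The supplier records the score
$$Z_t:=\sum_i\sigma_i\big([h_i-\lambda_t]^+\big)^2-[h_{J_t}-\lambda_t]^+\frac{D_t}{\sqrt\alpha},$$
and, with $\bar Z_t:=t^{-1}\sum_{s\le t}Z_s$ and $\bar Z_0:=0$, uses the level
$$\lambda_t=\pi[\bar Z_{t-1}]^+. \tag{9}$$

**Theorem 3.** *Assume **A**, and let*
$$\eta:=\min\Big\{\frac{h_1}2,\ \min_{i<L}(h_{i+1}-h_i)\Big\},\qquad \hat\pi:=\frac{2h_LH^2}{h_1^2\eta^2}.$$
*Under (9) with $\pi>\hat\pi$ and slot-by-slot pricing, the revenue rate exists a.s. for every stationary $\mathbf r$. It equals $U^*$ if $\mathbf r=\mathbf r^{id}$, and is strictly smaller otherwise.*

Thus a single threshold serves against all stationary reporting policies.

## VII. Conclusions

Truth revelation by a greedy manufacturer follows from comparing two exponential rates, and the comparison gives an explicit penalty. Against a strategic manufacturer, driving the mean demand for each report to its truthful value is not sufficient, but a quadratic score is. We have not treated history-dependent reporting, or a manufacturer that distorts its selling price to influence future penalties.

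## VIII. Appendix

**Proof of Theorem 1:** Write $f=f(\mathbf r)$. For $i\ge j$ we have $0<h_i\le h_{ij}\le H$. Therefore, using $1-x\le e^{-x}$,
$$[h_{ij}-\pi f]^+\le h_{ij}\,[1-\pi f/H]^+\le h_{ij}\,e^{-\pi f/H}.$$
Also,
$$h_{ij}^2\le h_i^2+2H(h_{ij}-h_i)=h_i^2+\frac{H(\phi_i-\phi_j)}{2\sqrt\alpha}.$$
Substituting both bounds in (3), and using $1+x\le e^x$,
$$\tilde U_M(\mathbf r,\pi)\le e^{-2\pi f/H}\Big(U^*+\frac{Hf}{2\sqrt\alpha}\Big)=U^*e^{-2\pi f/H}\Big(1+\frac{2\bar\pi f}{H}\Big)\le U^*e^{-2(\pi-\bar\pi)f/H}.$$
If $\mathbf r\ne\mathbf r^{id}$ then $f>0$, so the right side is less than $U^*$ for $\pi>\bar\pi$. $\square$

The remaining proofs concern Section VI only.

**Proof of Lemma 1:** By (2), the revenue in slot $t$ is
$$\big([h_{I_tJ_t}-\lambda_t]^+\big)^2+\mathcal N_t(h_{I_tJ_t}-\lambda_t)/\sqrt\alpha.$$
Since the noise is bounded, replacing $\lambda_t$ by $\lambda^*_{J_t}$ changes this by $o(1)$ a.s. This does not affect the limit of the time averages. The resulting terms are bounded and IID with mean (5), and the strong law of large numbers applies. $\square$

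The next lemma is an instance of the a.s. convergence of Robbins–Monro schemes [6], [7]. We prove it by the last-crossing argument familiar from queueing theory.

**Lemma 2.** *Let $g:\mathbb R\to\mathbb R$ be continuous and non-increasing. Let $X_1,X_2,\dots$ be uniformly bounded and adapted to a filtration $(\mathcal F_n)_{n\ge0}$, with running averages $\bar X_n$. Suppose that $E[X_n\mid\mathcal F_{n-1}]=g(\bar X_{n-1})$ for $n\ge2$. Then $\bar X_n$ converges a.s. to the unique fixed point $x^*$ of $g$.*

*Proof:* The function $x-g(x)$ increases strictly and continuously from $-\infty$ to $\infty$, so $x^*$ exists and is unique. Choose $B$ with $|X_k-x^*|\le B$ for all $k$, and put
$$S_n:=\sum_{k\le n}(X_k-x^*),\qquad M_n:=\sum_{k\le n}\big(X_k-E[X_k\mid\mathcal F_{k-1}]\big),$$
with $S_0=M_0=0$. If $S_{k-1}>0$, then $g(\bar X_{k-1})\le x^*$, and hence $S_k-S_{k-1}\le M_k-M_{k-1}$.

When $S_n>0$, choose $m\le n$ such that $S_{m-1}\le0$ and $S_m,\dots,S_n>0$. Then
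$$S_n\le S_m+M_n-M_m\le B+2\max_{k\le n}|M_k|.$$
By symmetry, the same bound holds for $-S_n$. The martingale $M_n$ has bounded increments, so $M_n/n\to0$ a.s. by the strong law for martingales. It follows that $\max_{k\le n}|M_k|/n\to0$, and so $\bar X_n-x^*=S_n/n\to0$ a.s. $\square$

**Proof of Theorem 2, Part (i):** Restrict attention to the slots with $J_t=j$, of which there are a.s. infinitely many. Along them, the pairs $(I_t,\mathcal N_t)$ are IID, the noise has mean zero, and $I_t=i$ has probability $\sigma_ir_{ij}/\rho_j$. The conditional mean of the next demand is therefore $g_j$ of the average of the previous ones. The function $g_j$ is continuous and non-increasing.

The demands are bounded below, because the noise is. By (6) the levels are then bounded below, so the demands are also bounded above. Lemma 2 gives $\bar D_{j,t}\to d_j^*$, and Lemma 1 gives the revenue rate.

**Part (ii):** For $\mathbf r^{id}$, the value $d=\sqrt\alpha h_j$ solves (7). Thus every $\lambda_j^*$ is zero, and (5) equals $U^*$.

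**Part (iii):** Put $y:=d_L^*/\sqrt\alpha$, so that $\lambda_L^*=\pi\alpha(y-h_L)$. By (7),
$$y=\sum_i\sigma_i[h_{iL}-\lambda_L^*]^+\ge\sum_i\sigma_ih_{iL}-\pi\alpha(y-h_L).$$
Hence
$$y\ge\frac{\sum_i\sigma_ih_{iL}+\pi\alpha h_L}{1+\pi\alpha},$$
and the right side tends to $h_L$ as $\pi\to\infty$. By Jensen's inequality, (5) is at least $y^2$. Finally, $h_L^2>U^*$, since $0<h_1<h_L$ and $\sigma_1>0$. $\square$

**Proof of Theorem 3:** For real $z$ and $\Delta$,
$$(z^+)^2-(z-\Delta)^+(z+\Delta)^+=\big(\min\{z^+,|\Delta|\}\big)^2.$$
Indeed, both sides equal $\Delta^2$ if $z\ge|\Delta|$, and $(z^+)^2$ otherwise. Taking $z=h_i-\lambda_t$ and $\Delta=h_i-h_j$ shows that the mean of $Z_t$ given the past is $G(\lambda_t)$, where
$$G(\lambda):=\sum_{i,j}\sigma_ir_{ij}\,m_{ij}(\lambda)^2,\qquad m_{ij}(\lambda):=\min\big\{[h_i-\lambda]^+,|h_i-h_j|\big\}.$$
The function $G$ is continuous, non-negative and non-increasing. The scores are uniformly bounded, because $\lambda_t\ge0$. By Lemma 2 with $g(x)=G(\pi x^+)$, the levels converge a.s. to a constant $\lambda=\pi G(\lambda)$. By Lemma 1, the revenue rate is (5) with every $\lambda_j^*=\lambda$.

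If $\mathbf r=\mathbf r^{id}$, then $G\equiv0$, so $\lambda=0$ and the rate is $U^*$.

Otherwise $G(0)>0$, while $G$ vanishes on $[h_L,\infty)$. Thus $0<\lambda<h_L$. Put $\delta:=\lambda h_1/(2h_L)$, so that $0<\delta<\min\{\lambda,h_1/2\}$. We claim that for all $i,j$,
$$\big([h_{ij}-\lambda]^+\big)^2\le h_i^2-h_1\delta+\frac{H^2}{\eta^2}\,m_{ij}(\lambda)^2. \tag{10}$$

If $m_{ij}(\lambda)\ge\eta$, this holds because the left side is at most $H^2$ and $h_i^2>h_1\delta$.

If $m_{ij}(\lambda)<\eta$, then either $i=j$ or $h_i-\lambda<h_1/2$. In both cases,
$$h_{ij}-\lambda=h_i+(h_i-\lambda)-h_j\le h_i-\delta.$$
The left side of (10) is then at most $h_i(h_i-\delta)\le h_i^2-h_1\delta$, which proves the claim.

Averaging (10) with the weights $\sigma_ir_{ij}$, and using $G(\lambda)=\lambda/\pi$, gives
$$\bar U_M^\infty(\mathbf r,\pi)\le U^*-\frac{\lambda h_1^2}{2h_L}\Big(1-\frac{\hat\pi}{\pi}\Big)<U^*.\qquad\square$$
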